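\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\def\cQ{\mathcal{Q}}
\def\cX{\mathcal{X}}
\def\hq{\hat{q}}
\def\hqERM{\hat{q}_{\textnormal{ERM}}}
\def\Ex{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{restated}[1]
  {\par\medskip\noindent\textbf{#1.}\ \itshape\ignorespaces}
  {\par\medskip}

\title{A Short Proof of Valid Distribution Learning\\ Without Validity Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generative model should fit its data, and it should rarely produce invalid outputs. Rittler and Chaudhuri showed that both goals can be met without validity queries when the data distribution is fully-valid and belongs to a finite model class: one minimizes the empirical log-loss and mixes in a little of the uniform distribution. We give a short, self-contained proof of their theorem, for the same algorithm. It consists of one application of Markov's inequality, the expansion of a square, and a pointwise estimate derived from $\log t\le t-1$. The proof also gives more. It needs no lower bound on the densities, and its sample size grows nearly linearly, rather than quadratically, in the inverse of the loss tolerance.
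\end{abstract}

\section{Introduction}

Some outputs of a generative model are unusable, however well the model fits its data. A generated program may fail to parse, or a generated molecule may be chemically impossible. Hanneke, Kalai, Kamath and Tzamos \cite{hkkt} formalized this concern by asking for a distribution with excess loss at most $\epsilon_1$ and invalid mass at most $\epsilon_2$. Their learner draws samples from a data distribution $P$ and may ask an oracle whether a given point is valid.

The main theorem of Rittler and Chaudhuri \cite[Theorem 1]{rc} says that the oracle is unnecessary under the log-loss when $P$ is fully-valid and lies in the model class $\cQ$. Empirical risk minimization (ERM), followed by mixing with the uniform distribution, meets both requirements from $\tilde O(\log|\cQ|/\min(\epsilon_1^2,\epsilon_2))$ samples.

Their proof establishes three separate high-probability events: the ERM is nearly valid, it is close to $P$ in total variation, and the log-losses of all models, restricted to their supports, are well estimated. It uses five lemmas, together with Scheff\'e's identity, an inequality of Reiss \cite{reiss} for product measures, and Hoeffding's inequality.

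In this paper, we show that one event and one random variable suffice. Given a model $q$ and a draw $X\sim P$, let $Z=\sqrt{f_q(X)/f_P(X)}$. The proof has three steps.
\begin{enumerate}
\item By Markov's inequality, ERM selects a model for which $\Ex Z$ is close to $1$.
\item Since $\Ex Z^2$ is at most the validity of $q$, expanding $\Ex(1-Z)^2$ shows at once that $q$ is nearly valid and that $Z$ is close to $1$ in mean square.
\item The excess log-loss of the mixture is bounded pointwise by a quadratic in $1-Z$.
\end{enumerate}
No loss is ever estimated, and total variation does not appear. Loss estimation is what required a lower bound on the densities in \cite{rc}, so that hypothesis disappears. The dependence on $\epsilon_1$ also improves from $1/\epsilon_1^2$ to $1/\epsilon_1$, up to a logarithm.

\section{Related Work}

The learning model is due to \cite{hkkt}, and the algorithm and theorem studied here are due to \cite{rc}. We know of no other published proof of that theorem. The second half of \cite{rc} treats learning with queries over a VC-class, a different setting that we do not revisit.

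Our first step is the classical Hellinger analysis of maximum likelihood \cite{ws,zhang}; see \cite[Lemma 3]{clmqz} for a recent account for finite classes. Our third step is a variant of the comparison between KL-divergence and squared Hellinger distance for bounded density ratios, found in Birg\'e and Massart \cite[Lemma 5]{bm} and Yang and Barron \cite[Lemma 4]{yb}. Truncated and unbounded ratios are treated in \cite{ws,gm,kaji}. We claim neither idea as new. Our contribution is to reduce the whole theorem to these three steps, and to derive the comparison in a few lines, in a form suited to the mixture.

Excess log-loss of order $1/n$, up to logarithms, is known for other estimators. Bilodeau, Foster and Roy \cite{bfr} combine uniform smoothing with the comparison just mentioned, and so avoid density lower bounds, to control the expected risk of an aggregation procedure. Compton, Lugosi, Mourtada, Qian and Zhivotovskiy \cite{clmqz} obtain the optimal high-probability rate $\log|\cQ|\log(1/\delta)/n$ for arbitrary finite classes containing $P$, using sample splitting and an online-to-batch conversion. These arguments are longer than ours and do not cover the algorithm of \cite{rc}. Section \ref{sec:loss} explains why simply quoting the classical comparison does not cover it either.

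\section{Preliminaries}

\subsection{Problem Setup}

We use the setting of \cite{rc}. The domain $\cX\subset\mathbb{R}^d$ has Lebesgue measure $0<\lambda(\cX)<\infty$, and $u$ is the uniform distribution on it. Every distribution $q$ below has a finite-valued density $f_q$ with respect to $\lambda$. The learner knows a finite class $\cQ$ and receives a sample $S=(X_1,\dots,X_n)\sim P^n$. The true and empirical log-losses are
\[
L_P(q)=\Ex_{X\sim P}\log\frac{1}{f_q(X)},\qquad
L_S(q)=\frac1n\sum_{i=1}^n\log\frac{1}{f_q(X_i)},
\]
with natural logarithms and $\log(1/0)=\infty$.

An unknown measurable function $v:\cX\to\{0,1\}$ marks the valid points. The validity of $q$ is $V(q)=\int v f_q\,d\lambda$, and its invalidity is $I(q)=1-V(q)$. A distribution is fully-valid if its invalidity is zero.

\subsection{Goal of Learning}

Let $q^*$ minimize $L_P$ among the fully-valid members of $\cQ$. Given $0<\epsilon_1,\epsilon_2,\delta<1$, the learner must return a distribution $\hq$ that, with probability at least $1-\delta$, satisfies
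\begin{equation}\label{eq:goal}
L_P(\hq)\le L_P(q^*)+\epsilon_1\qquad\text{and}\qquad I(\hq)\le\epsilon_2 .
\end{equation}

\subsection{Summary of the Previous Result}

Throughout, we write
\[
\eta=\min(\epsilon_1,\epsilon_2)/8,\qquad q_\eta=(1-\eta)q+\eta u .
\]

\begin{algorithm}[ht]
\caption{ERM Mixed with the Uniform Distribution (Algorithm 1 of \cite{rc})}\label{alg:main}
\begin{algorithmic}[1]
\State $\hqERM\gets$ any minimizer of $L_S$ over $\cQ$
\State \textbf{return} $\hq=(1-\eta)\hqERM+\eta u$
\end{algorithmic}
\end{algorithm}

Theorem 1 of \cite{rc} assumes that $P\in\cQ$ is fully-valid and that each $q\in\cQ$ has $0<\alpha\le f_q\le\beta$ on its support. It concludes that Algorithm \ref{alg:main} achieves \eqref{eq:goal} with probability at least $1-\delta$ for every $n\ge N$, where
\begin{equation}\label{eq:old}
N\le\tilde O\left(\frac{\log^2\big(1/\min(\epsilon_1,\epsilon_2,\alpha)\big)\cdot\log(|\cQ|/\delta)}{\min(\epsilon_1^2,\epsilon_2)}\right).
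\end{equation}
Here $\tilde O$ suppresses polylogarithmic dependence on $\beta$ and $\lambda(\cX)$. As usual, logarithmic factors are read as being at least a positive constant.

\section{Loss and Validity from a Single Likelihood Ratio}

\subsection{Towards a Common Measure of Error}

A draw $X\sim P$ has $f_P(X)>0$ almost surely. For any fixed $q$ we may therefore define
\[
Z=\sqrt{f_q(X)/f_P(X)},\qquad h(q)=1-\Ex Z .
\]
The number $h(q)$ is the squared Hellinger distance between $P$ and $q$, although we use nothing about it beyond this definition. We show that ERM makes $h$ small, and that $h$ controls both requirements in \eqref{eq:goal}. Complete proofs are in the Appendix, and they rely on none of the cited results.

\subsection{Analysis of Empirical Risk Minimization}

A model can match the empirical loss of $P$ only if a product of $n$ independent copies of $Z$ is at least $1$. That product has mean $(1-h(q))^n$, which leads to the following classical bound.

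\begin{lemma}\label{lem:erm}
If $P\in\cQ$, then with probability at least $1-\delta$, every minimizer $\hqERM$ of $L_S$ over $\cQ$ has $h(\hqERM)\le\log(|\cQ|/\delta)/n$.
\end{lemma}

This is the only place where the sample enters the argument.

\subsection{Attaining Both Guarantees}\label{sec:loss}

Suppose $f_P\le\beta$, and put
\[
B=\log\frac{\beta\lambda(\cX)}{\eta}.
\]
Since $f_P$ integrates to one, $\beta\lambda(\cX)\ge1$, and so $B\ge\log 8>2$.

\begin{lemma}\label{lem:both}
If $P$ is fully-valid and $f_P\le\beta$, then every distribution $q$ with a density satisfies
\[
I(q_\eta)\le 2h(q)+\eta
\qquad\text{and}\qquad
L_P(q_\eta)-L_P(P)\le 5B\,h(q)+\frac{\eta}{1-\eta}.
\]
\end{lemma}

The idea behind the loss bound is that each component of the mixture gives a bound on the pointwise excess loss. The component $q$ gives a good one when $Z$ is near $1$, and the component $u$ gives one that survives at $Z=0$. We average the two with weights $Z(2-Z)$ and $(1-Z)^2$, which sum to one.

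It matters that $B$ multiplies only $h(q)$. Applying the comparison of \cite{bm,yb} to $P$ and $q_\eta$ with the ratio bound $e^B$, and then using convexity of $h$, gives excess loss at most $2(2+B)(h(q)+\eta)$. When $\epsilon_1\le\epsilon_2$, this exceeds $\epsilon_1$ however small $h(q)$ is. We avoid the problem by taking the factor $1-\eta$ out of the logarithm first.

Substituting Lemma \ref{lem:erm} into Lemma \ref{lem:both} gives the theorem.

\begin{theorem}\label{thm:main}
Let $0<\delta,\epsilon_1,\epsilon_2<1$, and let $P\in\cQ$ be fully-valid with $f_P\le\beta$. For every
\[
n\ge N:=\max\left(\frac{6B}{\epsilon_1},\ \frac{3}{\epsilon_2}\right)\log\frac{|\cQ|}{\delta},
\]
the output of Algorithm \ref{alg:main} satisfies \eqref{eq:goal} with probability at least $1-\delta$.
\end{theorem}

This contains Theorem 1 of \cite{rc}. The algorithm and conclusion are the same, and the hypotheses are weaker. Moreover $B=\log(8\beta\lambda(\cX))+\log(1/\min(\epsilon_1,\epsilon_2))$, so $N$ satisfies \eqref{eq:old}. The term $3/\epsilon_2$ carries no factor of $B$, so we also recover the refinement noted at the end of their proof.

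\subsection{Discussion of Optimality}

The remarks in this subsection are not needed for Theorem \ref{thm:main}.

Rittler and Chaudhuri ask whether the logarithmic dependence on $\min(\epsilon_1,\epsilon_2)$ in \eqref{eq:old} can be removed. It can, with no change to their algorithm. Let $m=\min(\epsilon_1^2,\epsilon_2)$. Then $\epsilon_1\ge\sqrt m\ge m$ and $\log(1/\min(\epsilon_1,\epsilon_2))\le\log(1/m)\le1/\sqrt m$. Hence the threshold in Theorem \ref{thm:main} satisfies
\[
N\le 6\big(1+\log(8\beta\lambda(\cX))\big)\,\frac{\log(|\cQ|/\delta)}{\min(\epsilon_1^2,\epsilon_2)} .
\]

At the finer scale $1/\epsilon_1$, Algorithm \ref{alg:main} does need the logarithm. The sample can miss a small region, and the output may then cover that region only through its uniform component.

\begin{theorem}\label{thm:lower}
Let $0<\epsilon_1\le1/2$ and $0<\delta,\epsilon_2<1$. There is an instance of Theorem \ref{thm:main} with $|\cQ|=2$ and $\beta=\lambda(\cX)=1$ on which Algorithm \ref{alg:main} violates \eqref{eq:goal} with probability greater than $\delta$ whenever $1\le n<B\log(1/\delta)/(4\epsilon_1)$.
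\end{theorem}

\section{Conclusion}

When $P\in\cQ$, the loss and validity guarantees follow from one fact: the square root of the ERM's likelihood ratio has mean close to one. Realizability is what ensures that the ERM fits the sample at least as well as $P$ does. It would be interesting to find an equally short argument that uses validity queries to compensate when this comparison is unavailable.

\begin{thebibliography}{99}

\bibitem{hkkt}
S.~Hanneke, A.~Kalai, G.~Kamath and C.~Tzamos.
Actively avoiding nonsense in generative models.
\emph{COLT}, 2018. arXiv:1802.07229.

\bibitem{rc}
N.~Rittler and K.~Chaudhuri.
Distribution learning with valid outputs beyond the worst-case.
\emph{NeurIPS}, 2024. arXiv:2410.16253.

\bibitem{reiss}
R.-D.~Reiss.
Approximation of product measures with an application to order statistics.
\emph{Annals of Probability} 9(2), 1981.

\bibitem{ws}
W.~H.~Wong and X.~Shen.
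Probability inequalities for likelihood ratios and convergence rates of sieve MLEs.
\emph{Annals of Statistics} 23(2), 1995.

\bibitem{zhang}
T.~Zhang.
From $\epsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation.
\emph{Annals of Statistics} 34(5), 2006.

\bibitem{clmqz}
S.~Compton, G.~Lugosi, J.~Mourtada, J.~Qian and N.~Zhivotovskiy.
Ratio covers of convex sets and optimal mixture density estimation.
arXiv:2602.16142, 2026.

\bibitem{bm}
L.~Birg\'e and P.~Massart.
Minimum contrast estimators on sieves: exponential bounds and rates of convergence.
\emph{Bernoulli} 4(3), 1998.

\bibitem{yb}
Y.~Yang and A.~R.~Barron.
An asymptotic property of model selection criteria.
\emph{IEEE Transactions on Information Theory} 44(1), 1998.

\bibitem{gm}
P.~D.~Gr\"unwald and N.~A.~Mehta.
Fast rates for general unbounded loss functions: from ERM to generalized Bayes.
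\emph{Journal of Machine Learning Research} 21, 2020. arXiv:1605.00252.

\bibitem{kaji}
T.~Kaji.
The Hellinger bounds on the Kullback--Leibler divergence and the Bernstein norm.
arXiv:2601.17860, 2026.

\bibitem{bfr}
B.~Bilodeau, D.~J.~Foster and D.~M.~Roy.
Minimax rates for conditional density estimation via empirical entropy.
\emph{Annals of Statistics} 51(2), 2023. arXiv:2109.10461.

\end{thebibliography}

\newpage
\section{Appendix}

\subsection{Analysis of ERM and Its Mixture with the Uniform Distribution}

We begin with the probabilistic step.

\begin{restated}{Lemma \ref{lem:erm}}
If $P\in\cQ$, then with probability at least $1-\delta$, every minimizer $\hqERM$ of $L_S$ over $\cQ$ has $h(\hqERM)\le\log(|\cQ|/\delta)/n$.
\end{restated}

\begin{proof}
Fix $q\in\cQ$ with $h(q)>\log(|\cQ|/\delta)/n$, and let $Z_i=\sqrt{f_q(X_i)/f_P(X_i)}$. By Markov's inequality and independence,
\[
\Pr\big(L_S(q)\le L_S(P)\big)=\Pr(Z_1\cdots Z_n\ge1)\le(1-h(q))^n\le e^{-nh(q)}\le\frac{\delta}{|\cQ|}.
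\]
Since $P\in\cQ$, every minimizer has empirical loss at most $L_S(P)$. A union bound over such $q$ finishes the proof.
\end{proof}

The other two steps concern a fixed model and a single draw $X\sim P$. Note that $L_P(P)$ is finite when $f_P\le\beta$, because $t\log t$ is bounded on $(0,\beta]$ and $\lambda(\cX)<\infty$.

\begin{restated}{Lemma \ref{lem:both}}
If $P$ is fully-valid and $f_P\le\beta$, then every distribution $q$ with a density satisfies
\[
I(q_\eta)\le 2h(q)+\eta
\qquad\text{and}\qquad
L_P(q_\eta)-L_P(P)\le 5B\,h(q)+\frac{\eta}{1-\eta}.
\]
\end{restated}

\begin{proof}
\emph{Validity.} Since $v(X)=1$ almost surely, $\Ex Z^2=\Ex[v(X)Z^2]=\int_{\{f_P>0\}}vf_q\,d\lambda\le1-I(q)$. Therefore
\begin{equation}\label{eq:square}
0\le\Ex(1-Z)^2=1-2\,\Ex Z+\Ex Z^2\le 2h(q)-I(q).
\end{equation}
In particular, $I(q_\eta)\le I(q)+\eta\le2h(q)+\eta$.

\emph{Loss.} Define the almost surely finite random variable
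\[
Y=\log\frac{(1-\eta)f_P(X)}{(1-\eta)f_q(X)+\eta/\lambda(\cX)} .
\]
Dropping one term of the denominator at a time gives $Y\le B$ and $Y\le2\log(1/Z)$. By $\log t\le t-1$, the second bound implies $ZY\le2(1-Z)$, which also holds when $Z=0$. So for $Z\le2$,
\[
Y=(2-Z)\,ZY+(1-Z)^2\,Y\ \le\ 2(2-Z)(1-Z)+B(1-Z)^2 .
\]
For $Z>2$ the same bound holds, since $Y$ is negative and the right side is positive. The right side equals $2(1-Z)+(B+2)(1-Z)^2$. Taking expectations, and using \eqref{eq:square} and $B>2$, we get
\[
\Ex Y\le 2h(q)+2(B+2)h(q)\le5B\,h(q).
\]
Finally, $L_P(q_\eta)-L_P(P)=\Ex Y+\log\frac1{1-\eta}\le\Ex Y+\frac{\eta}{1-\eta}$.
\end{proof}

Lemma \ref{lem:both} holds for every $q$, so it applies to a model chosen from the sample.

\begin{restated}{Theorem \ref{thm:main}}
Let $0<\delta,\epsilon_1,\epsilon_2<1$, and let $P\in\cQ$ be fully-valid with $f_P\le\beta$. For every $n\ge\max(6B/\epsilon_1,\,3/\epsilon_2)\log(|\cQ|/\delta)$, the output of Algorithm \ref{alg:main} satisfies \eqref{eq:goal} with probability at least $1-\delta$.
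\end{restated}

\begin{proof}
By Lemma \ref{lem:erm}, with probability at least $1-\delta$ we have $h(\hqERM)\le\min\big(\epsilon_1/(6B),\,\epsilon_2/3\big)$. On this event, Lemma \ref{lem:both} gives
\[
I(\hq)\le\frac{2\epsilon_2}{3}+\frac{\epsilon_2}{8}<\epsilon_2,
\qquad
L_P(\hq)-L_P(P)\le\frac{5\epsilon_1}{6}+\frac{\epsilon_1}{7}<\epsilon_1 .
\]
It remains to recall that $L_P(P)\le L_P(q^*)$. Indeed, by \eqref{eq:square}, every $q$ satisfies $L_P(q)-L_P(P)=-2\,\Ex\log Z\ge2h(q)\ge0$.
\end{proof}

\subsection{A Lower Bound for the Algorithm}

The example below has one incorrect model, which omits a short interval.

\begin{restated}{Theorem \ref{thm:lower}}
Let $0<\epsilon_1\le1/2$ and $0<\delta,\epsilon_2<1$. There is an instance of Theorem \ref{thm:main} with $|\cQ|=2$ and $\beta=\lambda(\cX)=1$ on which Algorithm \ref{alg:main} violates \eqref{eq:goal} with probability greater than $\delta$ whenever $1\le n<B\log(1/\delta)/(4\epsilon_1)$.
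\end{restated}

\begin{proof}
Take $\cX=[0,1]$, $v\equiv1$ and $P=u$, so that $B=\log(1/\eta)$. Let $a=2\epsilon_1/B<1/2$, let $q$ be uniform on $[0,1-a]$, and let $\cQ=\{P,q\}$. Then $q^*=P$ and $L_P(q^*)=0$.

With probability $(1-a)^n\ge e^{-2an}>\delta$, the whole sample lies in $[0,1-a]$. In that case $q$ is the unique ERM, and the output is $q_\eta$. Its density equals $\eta$ on $(1-a,1]$ and is at most $1/(1-a)$ elsewhere. Hence
\[
L_P(q_\eta)\ge aB+(1-a)\log(1-a)\ge a(B-1)>\frac{aB}{2}=\epsilon_1 . \qedhere
\]
\end{proof}

\end{document}
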